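# Limits of Preference Translation in Stabilizing Multi-Objective Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective model predictive control (MOMPC) is expected to stabilize a plant while selecting, at every sampling instant, a compromise that reflects a given preference. This paper shows that the two requirements can be incompatible and quantifies the conflict. An input sequence has *share* $\eta$ if it improves on the nadir point, in every objective, by at least the fraction $\eta$ of the nadir-utopia range. All schemes that apply weakly efficient solutions are considered, with arbitrary memory and full knowledge of the plant.

For every $\eta>0$, a linear-quadratic problem with two states is given on which every scheme that maintains share $\eta$ is unstable, for all horizons $N\ge2$ and all terminal ingredients. The share is then demanded only where the objective ranges differ by at most a factor $\rho$, and the best worst-case guarantee is studied. For two linear-quadratic objectives and a fixed finite horizon, it equals $1-(\rho/(1+\rho))^2$, which fixed weights already attain. If the utopia point satisfies the Bellman inequality, it rises to $1-(\sqrt\rho/(1+\sqrt\rho))^2$ and is approached by a scheme without any descent condition. For convex problems with $n\ge3$ objectives, a fixed finite horizon and the same inequality, a positive share can be guaranteed if and only if $\rho<(n-1)/(n-2)$. The asymptotic value $2/\sqrt\rho$ for two objectives and the critical ratio $2$ for three objectives persist on the infinite horizon.

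**Keywords:** multi-objective model predictive control, decision-making, individual minima, stability, fundamental limitations

## 1 Introduction

In MOMPC, an optimal control problem with several objectives is solved repeatedly, and an automated decision-making (DM) step picks one point of the Pareto front. The objective ranges change with the state, so fixed weights can express very different compromises at different times. Herrmann-Wicklmayr and Flaßkamp [1] therefore compute the individual minima (IM) at each step and use them to translate a preference vector into a point on the front.

Stability is usually enforced by restricting this choice. Bemporad and Muñoz de la Peña [2] constrain the weights. Grüne and Stieler [3] bound every objective by the cost of a shifted candidate, and Eichfelder et al. [4] do so for one objective only. In [1], every objective is bounded by its previous value, with the aim of leaving as much of the front as possible to the DM. Zavala and Flores-Tlacuahuac [5] track a fixed reference point, whereas the utopia point is recomputed online in [6]. These works give sufficient conditions for stability or numerical evidence. They leave open whether some better stabilizing mechanism could respect the preference on the whole front.

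Related difficulties are known. Switching between MPC cost functions is handled by dwell-time conditions [7], and receding horizon games can be unstable for long horizons [8]. Bargaining solutions of dynamic games can be time-inconsistent [9, 10]. The impossibility results below concern all weakly efficient selection rules at once.

The main contribution is a quantitative description of how much of a preference can be honored without losing stability. Let $\eta^*(\rho)$ denote the best share that stabilizing schemes can guarantee on a problem class, at states whose ranges differ by at most a factor $\rho$. The results have three parts:

1. *Impossibility:* Without a bound on $\rho$, no positive share can be guaranteed, even for $x^+=u\in\mathbb R^2$ with quadratic costs (Theorem 1). Without the descent condition, all six DM methods of [1] destabilize such a plant.
2. *Stability:* Minimizing an augmented maximal distance to the current utopia point stabilizes nonlinear plants without a descent condition. The utopia point has to be approximately *consistent*, i.e., satisfy the Bellman inequality up to a small error. On convex problems, an explicit share is obtained (Theorem 2).
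3. *Optimality:* Theorems 3 and 4 establish the values in Table 1.

| Problem class | Fixed finite horizon | Infinite horizon (always consistent) |
|---|---|---|
| $n=2$, linear-quadratic | $\eta^*=1-\big(\frac{\rho}{1+\rho}\big)^2$ | see next row |
| $n=2$, linear-quadratic, consistent | $\eta^*=1-\big(\frac{\sqrt\rho}{1+\sqrt\rho}\big)^2$ | $\eta^*=2/\sqrt\rho+O(1/\rho)$ |
| $n=2$, convex, consistent | $\eta^*=\frac1{1+\rho}$ | $\eta^*\ge\frac1{1+\rho}$ |
| $n\ge3$, convex, consistent | $\eta^*>0$ iff $\rho<\frac{n-1}{n-2}$ | $\eta^*>0$ if $\rho<\frac{n-1}{n-2}$, and $\eta^*=0$ if $\rho>2$ |

*Table 1: Best share compatible with stability, for $\rho>1$.*

Section 2 defines the setting. Section 3 proves the impossibility result, and Section 4 presents the stabilizing scheme. The optimal shares are derived in Section 5. Section 6 gives a numerical example, and Section 7 lists the cases that remain open.

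**Notation.** Vector inequalities hold in every component, $e_i$ is the $i$-th unit vector, and $\operatorname{sum}(v)=\sum_iv_i$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero.

## 2 Multi-Objective Model Predictive Control

### 2.1 Problem Statement

Consider $x^+=f(x,u)$ with $f(0,0)=0$ and the constraint $(x,u)\in\mathbf Y$. Let $\mathbf X$ be the set of states that have an admissible input. A *plan* at $x=x_0$ is an admissible input sequence $\xi=(u_0,\dots,u_{N-1})$ with $x_N\in\mathbf X_0$. Its costs are
$$J_i(x,\xi)=\sum_{j=0}^{N-1}\ell_i(x_j,u_j)+F_i(x_N),\qquad i=1,\dots,n.$$
For $N=\infty$, the terminal cost and constraint are omitted, and plans must have finite costs. A state is *feasible* if it has a plan.

A plan is *weakly efficient* if no plan is strictly better in all objectives. It is *efficient* if no plan is better in one objective and no worse in the others. The following assumption is adapted from [1, 3].

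**Assumption 1 (Stage costs and terminal ingredients).** There are $\alpha_\ell,\alpha_F\in\mathcal K$ and a controller $\kappa$ such that, for all $i$:

1. $\ell_i(x,u)\ge\alpha_\ell(\|x\|)$ on $\mathbf Y$.
2. $\mathbf X_0$ is a neighborhood of the origin relative to $\mathbf X$. On $\mathbf X_0$, the input $\kappa(x)$ is admissible, $f(x,\kappa(x))\in\mathbf X_0$, $0\le F_i(x)\le\alpha_F(\|x\|)$, and
$$F_i(f(x,\kappa(x)))+\ell_i(x,\kappa(x))\le F_i(x).$$
3. For each feasible $x$, the set $\{J(x,\xi)\mid \xi\text{ is a plan}\}+\mathbb R^n_{\ge0}$ is closed.

Item 3 ensures that the minima below exist and that every plan is matched or improved by an efficient one. It holds if the data are continuous, the constraint sets are closed and $\ell_i\ge c\|(x,u)\|^p$ for some $c,p>0$, as in all examples of this paper. For $N=\infty$, this follows from a diagonal subsequence and Fatou's lemma.

By item 2, the plan generated by $\kappa$ costs at most $F_i(x)$ on $\mathbf X_0$. Moreover, shifting a plan $\xi$ and appending $\kappa$ (for $N=\infty$, only shifting) gives a candidate $\xi^+$ at $x^+=f(x,u_0)$ with
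$$J_i(x^+,\xi^+)\le J_i(x,\xi)-\ell_i(x,u_0).\tag{1}$$

A problem is *convex* if $f$ is linear and all costs and constraint sets are convex. Every weakly efficient plan then minimizes $w^\top J$ for some $w\ge0$ with $\operatorname{sum}(w)=1$ [11]. A convex problem is *linear-quadratic* (LQ) if it has no constraints, the $\ell_i$ are positive definite quadratic forms in $(x,u)$, and the $F_i$ are quadratic forms.

### 2.2 Characteristic Quantities

The $j$-th IM, denoted by $m_j$, is an efficient plan that minimizes $J_j(x,\cdot)$. Any choice is allowed, and the IM are unique wherever they are used in the counterexamples. The pay-off matrix $\Phi$ has the columns $J(x,m_j)$. The *utopia point*, the *regrets* and the *ranges* are
$$V_i(x)=J_i(x,m_i),\qquad R_i(x,\xi)=J_i(x,\xi)-V_i(x),\qquad r_i(x)=\max_jR_i(x,m_j).$$
Thus, $V+r$ is the nadir point used in [1]. For an LQ problem,
$$R_i(x,\xi)=\|\xi-m_i\|_{(i)}^2,\tag{2}$$
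where the inner product $\langle\cdot,\cdot\rangle_{(i)}$ is given by the quadratic part of $J_i(x,\cdot)$.

**Definition 1 (Share, balanced state).** A plan has *share* $\eta$ if $R_i\le(1-\eta)r_i$ for all $i$. A state is *$\rho$-balanced* if $\max_ir_i\le\rho\min_ir_i$.

A small positive share is a very weak form of preference translation: it only asks that no objective be given up entirely. It relaxes the midpoint domination axiom of bargaining theory [12].

**Definition 2 (Scheme, optimal share).** A *scheme* selects a weakly efficient plan at each time and applies its first input. The selection may depend on the problem and on the entire past. A scheme *guarantees* $\eta$ *at ratio* $\rho$ if

- the origin is stable and attracts all feasible states, and
- the selected plan has share $\eta$ at every $\rho$-balanced state that is visited.

For a class of problems satisfying Assumption 1, $\eta^*(\rho)$ is the supremum of all $\eta\in(0,1)$ for which every problem in the class admits such a scheme, with $\sup\emptyset=0$.

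A plan that is weakly efficient subject to upper bounds on the costs is also weakly efficient without them. Definition 2 therefore covers the algorithms of [1, 3, 4] whenever they return weakly efficient solutions of their bounded problems. Shares always refer to the full front.

**Definition 3 (Consistency).** A problem is *$\varepsilon$-consistent* if, for all $i$ and all $(x,u)\in\mathbf Y$ with feasible $x$ and $f(x,u)$,
$$V_i(x)\le\ell_i(x,u)+V_i(f(x,u))+\varepsilon\sum_j\ell_j(x,u).$$
It is *consistent* if this holds with $\varepsilon=0$.

Every problem with $N=\infty$ is consistent, since an input can be prepended to a plan. The same holds whenever the horizons $N$ and $N+1$ give the same utopia point.

## 3 Individual Minima-Informed Decision-Making

### 3.1 Shares of the Decision-Making Methods

Let $n=2$ and $r>0$, and let $\beta>0$ be a preference vector with $\beta_1+\beta_2=1$. The six methods of [1] then take the following form.

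- The normalized weighted sum minimizes $\sum_i\beta_iR_i/r_i$. The knee-point method is its special case $\beta=(\frac12,\frac12)$.
- The three variants of normal boundary intersection [13] and the nadir-CHIM method maximize $l$ subject to $J\le\Phi\beta+ld$, up to a shift of $l$. They differ only in the direction $d<0$.

**Lemma 1 (Preferences imply shares).** On an LQ problem with $n=2$ and $r>0$, each of these methods returns a weakly efficient plan with $R_i\le(1-\beta_i)r_i$.

*Proof.* Weak efficiency is immediate. By (2), the plan $\beta_1m_1+\beta_2m_2$ has the weighted sum $\beta_1\beta_2^2+\beta_2\beta_1^2=\beta_1\beta_2$. Hence, the minimizer satisfies $\beta_iR_i/r_i\le\beta_1\beta_2$, which is the claim.

By convexity, the same plan satisfies $J\le\Phi\beta$. The other four methods therefore attain $l\ge0$, so that $J_i\le(\Phi\beta)_i=V_i+(1-\beta_i)r_i$. ∎

### 3.2 A Plant That Every Compromise Destabilizes

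For $u\in\mathbb R^2$ and $h>0$, let $d(u)=u_1+u_2$ and $q_i(u)=u_i^2+h^2d(u)^2$. Subscripts of $x$ and $u$ now denote components. Consider
$$x^+=u,\qquad\ell_i(x,u)=q_i(x)+q_i(u)+(-1)^ih\,x_i\,d(u),\quad i=1,2.\tag{3}$$
Both stage costs are positive definite, since $|hx_id(u)|\le\frac12(q_i(x)+q_i(u))$. If $n>2$, set $\ell_i=\ell_1+\ell_2$ for $i\ge3$. Assumption 1 holds, for example, with $F_i=\ell_i(\cdot,0)$, $\kappa=0$ and $\mathbf X_0=\mathbb R^2$.

**Theorem 1 (Incompatibility of shares and stability).** Let $n\ge2$, $\eta\in(0,1)$, $0<h\le\eta^{3/2}/10$ and $2\le N\le\infty$. Equip (3) with any terminal set containing the origin and any terminal costs $F_i\ge0$ with $F_i(0)=0$. Let
$$\mathbf K=\Big\{x\ne0\ \Big|\ x_1x_2\ge0,\ \min_i|x_i|\le\tfrac{5h^2}{\eta}\max_i|x_i|\Big\}.$$
If $x(0)\in\mathbf K$ and a weakly efficient plan with share $\eta$ is selected at every step, then
$$\|x(k)\|_\infty\ge\Big(\frac{\eta}{20h}\Big)^k\|x(0)\|_\infty\qquad\text{for all }k.$$

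The cone $\mathbf K$ has nonempty interior, and the growth factor becomes arbitrarily large as $h\to0$.

*Proof.* **Reduction to two objectives:** The additional objectives do not change the weakly efficient plans. Their IM are efficient for $(J_1,J_2)$, so they do not change $r_1$ or $r_2$ either. Hence, let $n=2$.

**Efficient plans:** First, omit the terminal ingredients. With $D_i=x_i/(4h)$, the plan $(u,0,0,\dots)$ has the costs $q_i(x)-x_i^2/8+R_i$, where
$$R_1=2\big[u_1^2+h^2(d-D_1)^2\big],\qquad R_2=2\big[u_2^2+h^2(d+D_2)^2\big]\tag{4}$$
and $d=d(u)$. For $w\ge0$ with $w_1+w_2=1$, the minimizer of $w^\top R$ is characterized by
$$w_1u_1=w_2u_2=h^2(w_1D_1-w_2D_2-d).\tag{5}$$
At this plan, the gradient of $w^\top J$ with respect to the second input is $h(w_2u_2-w_1u_1)(1,1)^\top=0$. The gradients with respect to all later inputs vanish as well. By strict convexity, the plan is the unique minimizer of $w^\top J$ among all plans.

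The plans given by (5) are thus exactly the weakly efficient ones, and every other plan is strictly dominated by one of them. They reach the origin after two steps, so the terminal ingredients change neither their admissibility nor their costs. Other plans can only become more expensive or inadmissible. The same description therefore holds with terminal ingredients, and (4) gives the regrets.

**Forced input:** The regrets (4) are invariant under $(x,u)\mapsto(-x,-u)$. They are interchanged by $(x_1,x_2,u_1,u_2)\mapsto(x_2,x_1,-u_2,-u_1)$. By these symmetries and homogeneity, it suffices to treat $D_1=1$ and $D_2=t\in[0,5h^2/\eta]$.

The first input of $m_2$ is $(-t,0)$, so $r_1=2[t^2+h^2(1+t)^2]$. The bound on $h$ gives $t^2/h^2\le\eta/4$ and $(1+t)^2\le1+\eta/4$. Share $\eta$ therefore implies
$$(1-d)^2\le(1-\eta)(1+\eta/2)\le1-\eta/2,$$
and hence $d\ge\eta/4$.

**Invariance and growth:** By (5), $u_1=w_2d\ge0$. Furthermore, $w_1>0$, because $w_1=0$ would give $d=-t$. Then, (5) yields $w_1u_1\le h^2w_1$. Consequently,
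$$0\le u_1\le h^2,\qquad u_2\ge\eta/4-h^2\ge\eta/5.$$
Thus, $x^+=u\in\mathbf K$. Since $\|x\|_\infty=4h$, the claim follows by induction. ∎

**Remark 1 (Relation to [1]).** Let $n=2$ and let $h$ be small. By Lemma 1, all six methods diverge on (3) when applied to the full front, for any preference sequence whose components are at least $\eta$. In contrast, every fixed-weight controller reaches the origin in two steps.

The stability theorem of [1] is not contradicted, because its IM are computed after the descent condition has truncated the front. Theorem 1 shows that this truncation can remove every plan with share $\eta$, and that no other stabilizing mechanism based on weakly efficient plans can maintain that share.

**Remark 2 (Cross terms and constraints).** The cross terms in (3) can be removed. Store the previous state $x^-$ and use the stage costs $\ell_i(x^-,x)-c\|x\|^2+c\|u\|^2$ with small $c>0$. These have separate positive definite state and input weights, as in [1], and the proof applies for $N\ge3$.

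Constraints that are inactive near the origin do not change the efficient plans at small states. The instability therefore persists under such constraints.

## 4 Utopia-Informed MOMPC

### 4.1 Stabilizing MOMPC Scheme

The methods of Section 3.1 react to the current nadir point. The following scheme uses only the current utopia point. For a fixed $\delta>0$, it computes the IM and then solves
$$U(x)=\min_\xi\Big\{\max_iR_i(x,\xi)+\delta\sum_iJ_i(x,\xi)\Big\}.\tag{6}$$
This is the augmented Tchebycheff scalarization [14], and its minimizers are efficient. As in [1], it takes $n+1$ optimizations in two stages. No information from earlier time steps is used.

**Theorem 2 (Stabilizing scheme).** Let Assumption 1 hold, let $1\le N\le\infty$, and let the problem be $\varepsilon$-consistent with $\varepsilon<\delta$.

i) Under (6), the origin is stable and attracts all feasible states.

ii) Suppose that the problem is convex and $p=1$, or LQ and $p=2$. For $\rho\ge1$, let
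$$\sigma=\rho^{1/p},\qquad\omega=\frac{(n-1)\sigma}{n-1+\sigma},$$
and assume $\omega<1$, i.e., $(n-2)\sigma<n-1$. Then, at every $\rho$-balanced state, the selected plan has share $1-(1+n\delta)\omega^p$.

*Proof.* **Stability and attractivity:** Let $\xi$ solve (6) at $x$, with first input $u$. Write $\ell=\sum_i\ell_i(x,u)$. By (1) and $\varepsilon$-consistency,
$$R_i(x^+,\xi^+)\le J_i(x,\xi)-\ell_i(x,u)-V_i(x^+)\le R_i(x,\xi)+\varepsilon\ell.$$
Inserting the candidate into (6) gives
$$U(x^+)\le U(x)-(\delta-\varepsilon)\ell.$$
Moreover, $U(x)\ge\delta\alpha_\ell(\|x\|)$, and $U(x)\le(1+n\delta)\alpha_F(\|x\|)$ on $\mathbf X_0$. These bounds and the monotonicity of $U$ prove stability. Summation gives $\sum_k\alpha_\ell(\|x(k)\|)<\infty$, which proves convergence.

**Share:** Let $r_1$ be the smallest range. Consider $\bar\xi=\sum_j\lambda_jm_j$ with $\lambda_1=1-\omega$ and $\lambda_j=\omega/(n-1)$ for $j\ge2$. The function $R_i^{1/p}$ is convex in the plan, by (2) if $p=2$, and it vanishes at $m_i$. Hence,
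$$R_i(x,\bar\xi)^{1/p}\le(1-\lambda_i)r_i^{1/p}\le\omega\,r_1^{1/p},$$
where $(1-\lambda_i)\sigma=\omega$ was used for $i\ge2$. Optimality of $\xi$ now yields
$$\max_iR_i(x,\xi)\le\max_iR_i(x,\bar\xi)+\delta\sum_iR_i(x,\bar\xi)\le(1+n\delta)\,\omega^p\min_ir_i.\qquad∎$$

### 4.2 A Practical Approach to Ensure Consistency

The next lemma uses a standard truncation argument, cf. [15]. It applies to every LQ problem satisfying Assumption 1.

**Lemma 2 (Long horizons).** Let Assumption 1 hold with $\mathbf X_0=\mathbf X$, and let $F_i(x)\le\gamma\ell_i(x,u)$ on $\mathbf Y$ for all $i$. Then the problem is $\gamma^2/N$-consistent.

*Proof.* Let $C=\ell_i(x,u)+V_i(x^+)$. Only the case $C<V_i(x)$ needs attention, and then $C<F_i(x)\le\gamma\ell_i(x,u)$.

Apply $u$, followed by the $i$-th IM at $x^+$. Some stage $j\in\{1,\dots,N\}$ of this trajectory costs at most $C/N$. Switching to $\kappa$ at that stage gives a plan at $x$ whose $i$-th cost is at most $C+\gamma C/N\le C+\gamma^2\ell_i(x,u)/N$. ∎

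## 5 Optimal Shares

### 5.1 A Family of Exemplary Problems

The remaining counterexamples are time-invariant linear plants called *rings*. The state consists of $nL$ *packets* $z^q\in\mathbb R^n$, indexed by the positions $q$ modulo $nL$. Position $(k-1)L$ is *station* $k$, for $k=1,\dots,n$.

Each station has its own input $v$ and turns the packet $z$ into $y=z+B_kv$, where $v=0$ is always admissible. At all other positions, $y=z$. Then $y^q$ is multiplied by a diagonal damping matrix $M^q$, with diagonal entries in $(0,1)$, and moves to position $q+1$. Unless stated otherwise, $M^q=\mu I$.

For $p=2$, there are no constraints. For $p=1$, the constraints form a polyhedral cone and include $z\ge0$ and $y\ge0$. The preliminary costs are
$$\ell_i^0=\sum_q\big(1-(M^q_{ii})^p\big)(y_i^q)^p,\qquad F_i^0=\sum_q(z_i^q)^p.\tag{7}$$
For $p=2$, a station may add a nonnegative multiple of $v^2$ to $\ell_i^0$, called a *charge*. With $\mathbf X_0=\mathbf X$ and $\kappa=0$, the terminal inequality holds with equality. A packet $y$ that is not altered again costs objective $i$ exactly $y_i^p$ in total.

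The costs (7) are only semidefinite. This is repaired by rotating them, as in economic MPC [16].

**Lemma 3 (Positive definite costs).** Suppose that there is a constant $K$ such that, at every station and for every $i$, $y_i=0$ implies $\|v\|\le K|z_i|$. Then there are functions $W_i\ge0$ such that
$$\ell_i=\ell_i^0+W_i(x)-W_i(x^+),\qquad F_i=F_i^0+W_i$$
define an LQ problem ($p=2$) or a convex problem ($p=1$) that satisfies Assumption 1. The cost $J_i$ of every plan changes only by $W_i(x)$, so regrets, efficiency and consistency are unaffected.

*Proof.* Let $\tilde W_i(x)=\sum_q(\|z^q\|_p^p+K_2|z_i^q|^p)$. This function is quadratic for $p=2$ and linear on $\mathbf X$ for $p=1$.

Suppose that $\ell_i^0(x,u)=0$ and $(x,u)\ne0$. Then all $y_i^q$ vanish. Hence, $x\neq0$ and $\|y^q\|_p\le\|z^q\|_p+K_1|z_i^q|$ for a constant $K_1$. Let $\bar\mu<1$ be the largest damping entry. For large $K_2$,
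$$\bar\mu^p(a+K_1b)^p<a^p+K_2b^p\qquad\text{for all }(a,b)\in\mathbb R^2_{\ge0}\setminus\{0\}.$$
Therefore, $\tilde W_i(x)-\tilde W_i(x^+)>0$.

It follows that $\ell_i^0$ is bounded away from zero on the compact set of admissible unit vectors $(x,u)$ with $\tilde W_i(x)\le\tilde W_i(x^+)$. If $W_i$ is a small positive multiple of $\tilde W_i$, then $\ell_i$ is positive on all admissible unit vectors. By homogeneity, $\ell_i\ge c\|(x,u)\|^p$.

The remaining claims follow by telescoping. For $N=\infty$, note that plans with finite costs converge to zero. ∎

Two observations are used below for $L=N$.

- Each packet meets exactly one station within the horizon. Its cost before the station does not depend on the inputs, and its cost from the station on is $y_i^p$ plus the charge.
- If each $y_i$ can individually be made zero without a charge, only the unavoidable cost remains in $V_i$. The horizon $N+1$ then gives the same utopia point, so the problem is consistent.

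Every example starts with a single packet $z\ge0$, $z\ne0$, at station 1. A nonzero input acting on a zero packet will be inadmissible or will increase all objectives. Hence, every scheme keeps the other packets at zero.

Shares are invariant under scaling, so the damping $\mu I$ can be ignored at first. If the undamped packet is forced to grow at a fixed geometric rate, the damped one diverges for $\mu$ close to $1$. This happens from arbitrarily small initial states.

### 5.2 Finite Horizons

**Theorem 3 (Optimal shares).** Fix $1\le N<\infty$ and $\rho>1$.

i) For LQ problems with $n=2$,
$$\eta^*(\rho)=1-\Big(\frac\rho{1+\rho}\Big)^2,$$
and this share is guaranteed by minimizing $J_1+J_2$.

ii) For consistent LQ problems with $n=2$,
$$\eta^*(\rho)=1-\Big(\frac{\sqrt\rho}{1+\sqrt\rho}\Big)^2.$$
For consistent convex problems with $n=2$, $\eta^*(\rho)=1/(1+\rho)$. Both values are approached by (6) as $\delta\to0$.

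iii) For consistent convex problems with $n\ge3$, $\eta^*(\rho)>0$ if and only if $\rho<(n-1)/(n-2)$.

*Proof.* The lower bounds in ii) and iii) follow from Theorem 2. All rings in this proof have $L=N$. For a share $\eta\in(0,1)$, write $\theta=1-(1-\eta)^{1/p}$.

**Lower bound in i):** By (1), the optimal value of $J_1+J_2$ is a Lyapunov function. Let $\xi$ be the minimizer, and set $a=\xi-m_1$ and $b=m_2-\xi$. By (2), optimality means $\langle a,\cdot\rangle_{(1)}=\langle b,\cdot\rangle_{(2)}$. Hence,
$$\langle a,a+b\rangle_{(1)}=\langle b,a+b\rangle_{(2)}=R_1+R_2=:H.$$
Since $r_i=\|a+b\|_{(i)}^2$, the Cauchy–Schwarz inequality gives $H^2\le R_ir_i$.

The case $H=0$ is trivial. Otherwise, let $P=R_2/H$, so that $H\le(1-P)r_1$ and $H\le Pr_2$. At a $\rho$-balanced state,
$$R_2=PH\le\min\{P^2,\ \rho P(1-P)\}\,r_2\le\Big(\frac\rho{1+\rho}\Big)^2r_2.$$
The last step uses the first term if $P\le\rho/(1+\rho)$ and the second term otherwise. The bound on $R_1$ is symmetric.

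**Upper bound in i):** Let $p=2$ and let $\eta$ exceed the stated value, i.e., $\theta>1/(1+\rho)$. Choose $\tau>1$ such that
$$c:=\theta-(1-\theta)\tau/\rho>0,$$
and let $G>\tau^2$ be large. Station 1 produces $y=z+v(\tau,-1)$. It charges $(G\rho-\tau^2)v^2$ to objective 1 and $(G-1)v^2$ to objective 2. Station 2 is obtained by interchanging the objectives. Lemma 3 applies.

At station 1, the regrets are $G\rho(v-v_1)^2$ and $G(v-v_2)^2$, with
$$v_1=-\frac{\tau z_1}{G\rho},\qquad v_2=\frac{z_2}{G}.$$
Thus, $r_1=\rho r_2$, and the state is $\rho$-balanced. Weak efficiency gives $v\in[v_1,v_2]$, which preserves $y\ge0$. Share $\eta$ gives $v\ge\theta v_2+(1-\theta)v_1$, so
$$\operatorname{sum}(y-z)\ge\frac{\tau-1}{G}\Big(\theta z_2-(1-\theta)\frac\tau\rho z_1\Big).$$
The mirrored inequality holds at station 2, and the packet changes by $O(\|z\|/G)$ in between. One undamped revolution therefore multiplies $\operatorname{sum}(z)$ by at least $1+(\tau-1)c/G-O(G^{-2})$. This exceeds $1$ for large $G$.

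**Upper bounds in ii):** Let $p\in\{1,2\}$ and $\sigma=\rho^{1/p}$. Let $\eta$ exceed the stated value, i.e., $\theta>1/(1+\sigma)$. Use the stations
$$y=z+v(\sigma,-1)\qquad\text{and}\qquad y=z+v(-1,\sigma)\tag{8}$$
without charges. Lemma 3 applies, and the problem is consistent.

Station 1 preserves $E=z_1+\sigma z_2$. Its weakly efficient outputs are
$$y=\big(sE,\ (1-s)E/\sigma\big),\qquad s\in[0,1].\tag{9}$$
The regrets are $y_i^p$, and the ranges are $E^p$ and $E^p/\rho$. Hence, the state is $\rho$-balanced, and share $\eta$ forces $s\ge\theta$. The quantity preserved by station 2 is then $\sigma y_1+y_2\ge gE$, where
$$g=\sigma\theta+\frac{1-\theta}{\sigma}=1+\frac{(\sigma-1)\big((1+\sigma)\theta-1\big)}{\sigma}>1.$$
By symmetry, this factor is gained at every station.

**Upper bound in iii):** Let $p=1$, let $\eta\in(0,1)$ be arbitrary, and set $a=\eta/n$. At station $k$, let $b_k=a$ and $b_l=1/(n-2)$ for $l\ne k$. The station has the inputs $v,s\in\mathbb R^n$. With $\hat v_l=\sum_{j\ne l}v_j$, it produces
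$$y_l=z_l-v_l+b_l\hat v_l+s_l\qquad\text{subject to}\qquad0\le v\le z,\quad0\le s\le\hat v,\quad y\ge\hat v.$$

The equation $y_j=0$ is attainable and forces $v=z_je_j$. Hence, Lemma 3 applies and the problem is consistent. The $j$-th IM takes the smallest admissible $s$, so its other components are $y_l=\max\{z_l+b_lz_j,\ z_j\}$. It follows that
$$\|z\|_\infty\le r_l\le(1+b_l)\|z\|_\infty.$$
The state is therefore $\frac{n-1}{n-2}$-balanced, and share $\eta$ forces
$$y_k\le(1-\eta)(1+a)\|z\|_\infty\le(1-\eta/2)\|z\|_\infty.\tag{10}$$

Every move increases the sum of the packet. Indeed, $\sum_{l\ne j}b_l\ge1+a$ for all $j$, so $\operatorname{sum}(y-z)\ge a\operatorname{sum}(v)$. Since $z-y\le v$,
$$\|y-z\|_1\le\operatorname{sum}(y-z)+2\operatorname{sum}(v)\le(1+2/a)\operatorname{sum}(y-z).\tag{11}$$

Consider one undamped revolution. Let the largest component of the initial packet be the $k$-th, with value $Z$, and let $T$ be the total $1$-norm length of all moves. At station $k$, (10) gives
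$$Z-T\le(1-\eta/2)(Z+T),$$
and hence $T\ge\eta Z/4$. By (11), the revolution multiplies $\operatorname{sum}(z)$ by at least $1+\eta/(4n(1+2/a))$. ∎

**Remark 3 (Benefit of online adaptation).** The comparison with fixed weights is carried out numerically in [1], in terms of convergence time. In terms of worst-case shares, Theorem 3 settles it for two LQ objectives. Without a condition on the horizon, no scheme improves on the fixed-weight share of about $2/\rho$. With consistency, the optimal share is about $2/\sqrt\rho$.

### 5.3 The Infinite Horizon

The plants in Theorem 3 depend on $N$. Each plant in the next proof works for all horizons at once, so the limitations cannot be removed by predicting further.

**Theorem 4 (Infinite horizon).** Let $N=\infty$ and $\rho>1$.

i) For LQ problems with $n=2$,
$$1-\Big(\frac{\sqrt\rho}{1+\sqrt\rho}\Big)^2\le\eta^*(\rho)\le\frac2{\sqrt\rho}-\frac1\rho.$$
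In particular, $\eta^*(\rho)=2/\sqrt\rho+O(1/\rho)$.

ii) For convex problems with $n\ge3$, $\eta^*(\rho)>0$ if $\rho<(n-1)/(n-2)$, and $\eta^*(\rho)=0$ if $\rho>2$. For three objectives, the critical ratio is thus $2$.

*Proof.* The lower bounds follow from Theorem 2. In the constructions below, $1\le N\le\infty$ is arbitrary.

**Upper bound in i):** Take $p=2$, $L=1$, $\sigma=\sqrt\rho$ and the stations (8), with the costs from Lemma 3. The damping is $\mu\operatorname{diag}(1,\sigma^{-2})$ after station 1 and $\mu\operatorname{diag}(\sigma^{-2},1)$ after station 2.

For given weights, the input at station 1 minimizes $\sum_iw_iy_i^2$ if and only if $\sigma w_1y_1=w_2y_2$. The damped packet $z'$ then satisfies $w_1z_1'=\sigma w_2z_2'$. This is the corresponding condition for $v=0$ at station 2, and by symmetry the condition propagates to all later stations.

Hence, all partial derivatives of $w^\top J$ vanish at the plan that acts only at the current station. By strict convexity, this plan is the unique minimizer. The weakly efficient plans, the regrets and the ranges are therefore again described by (9).

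Share $\eta$ forces $s\ge\theta=1-\sqrt{1-\eta}$, and hence $\sigma z_1'+z_2'\ge\mu\sigma\theta E$. If $\eta>1-(1-1/\sigma)^2$, then $\sigma\theta>1$, and the state diverges for $\mu$ close to $1$.

**The plant in ii):** It suffices to treat $n=3$, since the third objective can be repeated. Let $\rho>2$ and $\eta\in(0,1)$. Choose $\lambda\in(1,\frac32]$ with $2\lambda^2<\rho$, and set
$$a=\frac{\lambda-1}{\lambda+1},\qquad\mathbf C=\{\Delta\mid\operatorname{sum}(\Delta)\ge a\|\Delta\|_1\},\qquad\nu(y)=\operatorname{sum}(y)+\tfrac a2\|y\|_2.$$
The convex cone $\mathbf C$ contains the moves whose total increase is at least $\lambda$ times their total decrease, as in models with transaction costs [17]. The function $\nu$ increases strictly along every nonzero move in $\mathbf C$.

Take a ring with $L=1$ and nonnegative packets. Station $k$ may produce any $y$ with
$$y\ge0,\qquad y-z\in\mathbf C,\qquad y_k\le z_k.$$
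In (7) with $p=1$, replace each component $y_i$ by $c_i(y)=y_i+\delta\nu(y)$, and likewise $z_i$ by $c_i(z)$, where $0<\delta<1-\mu$. These costs are convex and positive definite, so Assumption 1 holds without rotation.

Let $y^0,y^1,\dots$ be the planned undamped values of the packet. Then
$$J_i=\sum_t\pi_tc_i(y^t),\qquad\pi_t>0,\quad\sum_t\pi_t=1,\quad\pi_0\ge1-\mu.$$

**Individual minima:** Let the packet be at station $k$. Given a plan and an objective $j$, choose $l\notin\{j,k\}$ and set $y'=y^0+y_j^0(\lambda e_l-e_j)$. This point is admissible, and $\nu(y')\le\nu(y^0)+y_j^0$. Since $\nu(y^t)\ge\nu(y^0)$,
$$J_j\ge(1-\mu)y_j^0+\delta\nu(y^0)\ge c_j(y')+(1-\mu-\delta)y_j^0.$$
The $j$-th IM therefore moves at once to the admissible point with $y_j=0$ that minimizes $\nu$, and stays there.

Now let $k=1$ and suppose that $\|z\|_\infty\le\lambda z_1$. With $2b=\lambda z_1+z_2+z_3$, the three points are
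$$(0,b,b),\qquad(z_1,0,z_3+\lambda z_2),\qquad(z_1,z_2+\lambda z_3,0).$$
The first is admissible because $b\ge z_2,z_3$. It is optimal because every admissible $y$ with $y_1=0$ has $\operatorname{sum}(y)\ge2b$ and $\|y\|_2\ge\operatorname{sum}(y)/\sqrt2$. The other two are optimal because every admissible point on the respective face differs from them by an element of $\mathbf C$.

Up to errors $O(\delta z_1)$, it follows that $r_1=z_1$ and $r_2,r_3\in[S,\lambda S]$, where
$$S=\max\{z_2+z_3,\ \operatorname{sum}(z)/2\}\in[z_1/2,\ 2\lambda z_1].$$
The ratio of the ranges is at most $2\lambda^2+O(\delta)$. For small $\delta$, the state is thus $\rho$-balanced.

**The move cannot be postponed:** At such a state, let $\bar y=\sum_t\pi_ty^t$ for the selected plan. Since $R_1\ge\bar y_1-O(\delta z_1)$, share $\eta$ implies $\bar y_1\le(1-\eta/2)z_1$ for small $\delta$. Moreover, $\bar y-z\in\mathbf C$, so $\bar y$ is admissible at the current station.

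Moving to $\bar y$ and staying there lowers every objective by the same amount,
$$\frac{\delta a}2\Big(\sum_t\pi_t\|y^t\|_2-\|\bar y\|_2\Big)\ge0.$$
By weak efficiency, this amount is zero. Hence, all $y^t$ are nonnegative multiples of $\bar y$. Their sums are nondecreasing in $t$, so $y^0\le\bar y$. By symmetry, the move that is actually applied at station $k$ satisfies
$$\|z\|_\infty\le\lambda z_k\quad\Longrightarrow\quad y_k^0\le(1-\eta/2)z_k.\tag{12}$$

**Growth:** Define $k$, $Z$ and $T$ for one undamped revolution as in the proof of Theorem 3 iii), and let $\varepsilon=\min\{a,\eta/4\}$. Suppose that $T\le\varepsilon Z$. At station $k$, the packet then satisfies $z_k\ge(1-\varepsilon)Z$ and $\|z\|_\infty\le(1+\varepsilon)Z\le\lambda z_k$. By (12), it moves by at least $\frac\eta2(1-\varepsilon)Z>\varepsilon Z$, which is a contradiction.

Thus, $T>\varepsilon Z$, and every revolution multiplies $\operatorname{sum}(z)$ by at least $1+a\varepsilon/3$. Choose first $\mu$ with $\mu^3(1+a\varepsilon/3)>1$, and then a sufficiently small $\delta$. ∎

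**Remark 4 (Scope of the examples).** All LQ examples are unconstrained and open-loop stable. The convex examples are positive systems with mixed state and input constraints, so their fixed point lies on the boundary of $\mathbf X$.

## 6 Numerical Example

Consider (3) with $n=2$, $h=0.01$, $F_i=q_i$, $N\ge2$ and $x(0)=(1,0)$. By (5), the weights $w$ yield the input
$$u=(w_2,w_1)\,\frac{h^2(w_1D_1-w_2D_2)}{h^2+w_1w_2}.$$
The knee-point method uses $w\propto(1/r_1,1/r_2)$. Without a descent condition, the state grows by a factor of about $12.5$ per step, as shown in Table 2.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $x_1(k)$ | $1$ | $0.00125$ | $-156.2$ | $-0.195$ |
| $x_2(k)$ | $0$ | $12.50$ | $-0.0156$ | $-1952$ |

*Table 2: Closed loop of the knee-point method on the full front.*

Three stabilizing alternatives can be compared.

- **Descent condition of [1].** After the same first decision, it imposes $J_1\le0.907$ at $k=1$, and hence $|u_1|\le0.68$. The second objective would prefer $|d|\approx312$, so its share falls below $1\%$.
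- **Fixed equal weights.** The share at $k=0$ is about $0.03\%$.
- **Scheme (6).** The problem is consistent, and all states are $(2+h^{-2})$-balanced. For $\delta=10^{-4}$, Theorem 2 guarantees a share above $1.9\%$ at every step.

## 7 Conclusion

Stability limits how faithfully a preference can be translated in MOMPC, whichever mechanism selects the weakly efficient plans. Without a bound on the ratio of the objective ranges, no positive share can be guaranteed. For two objectives and a fixed finite horizon, the optimal share was determined for LQ problems, with and without consistency, and for consistent convex problems. In the consistent cases, it is approached by a memoryless scheme that recomputes the utopia point and ignores the nadir point. For convex problems with three objectives, a range ratio above two already excludes every positive guarantee.

Several cases remain open. On the infinite horizon, the optimal LQ share is known only up to $O(1/\rho)$, and the critical ratio for $n\ge4$ is only located between $(n-1)/(n-2)$ and $2$. For consistent LQ problems with $n\ge3$, Theorem 2 gives a positive share if $\rho<((n-1)/(n-2))^2$. It is not known whether this class has a finite critical ratio.
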